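# The Value of Proportional Reinsurance for a Dividend-Paying Insurance Company under Catastrophe Risk: a Sharp Factor Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an insurance company that pays dividends and buys dynamic proportional reinsurance at original terms. Its business is an arbitrary Lévy process with mean $\mu>0$ and finite variance $v$ per unit time, whose downward jumps are the catastrophes. The *cost of risk* is the amount by which the optimal return of a well-capitalized company falls short of that of a riskless company with the same mean profit. We prove that the costs $D$ with reinsurance and $D^0$ without it satisfy
$$D^0\le 2D+Cv/\mu$$
for every discount rate, with an absolute constant $C$. The factor 2 is best possible. We also determine $D$ by a minimization in one variable, up to an arbitrarily small relative error and a multiple of $v/\mu$. For a business with non-monotone paths and a discount rate tending to zero, the share of the cost saved by reinsurance tends to $\frac12(1-\rho/\kappa)$ when the catastrophe tail decays at exponential rate $\kappa$; here $\rho$ is the adjustment coefficient. The share tends to zero for Pareto (index above 2), lognormal and heavy-tailed Weibull catastrophes.

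**MSC (2020):** Primary 91G05, 93E20; Secondary 60G51.

## 1. Introduction

This paper concerns a property insurer exposed to catastrophes. The management chooses a retention ratio and a dividend process so as to maximize the expected discounted dividends until bankruptcy. It can protect the company by holding capital or by ceding business. We ask how much the second possibility is worth, and how the answer depends on the catastrophes.

The dividend criterion is due to de Finetti [7]. For a Brownian business the problem was solved without reinsurance in [1, 11], and with proportional reinsurance by Højgaard and Taksar [10]. In that case $D^0$ and $D$ are the two optimal dividend levels. The explicit formulas give $D^0=2D-2x_0$, where $x_0\in(0,v/\mu)$ is the capital at which reinsurance stops. With jumps much less is explicit. Azcue and Muler [2] characterized the value in the Cramér–Lundberg model as a viscosity solution and showed that optimal dividends may need several bands. Loeffen [16] obtained a single barrier, without reinsurance, for completely monotone jump densities. The approximations of Bäuerle [3] and of Cohen and Young [5] use the diffusion scaling, in which catastrophes disappear. Further approximations without reinsurance are in [8, 9].

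Liang, He and Wu [15] posed the problem for a jump diffusion, proposed a closed form, and used it to discuss the influence of catastrophes. Their first-order condition for the retention leaves out the jump term, and their nonlocal equation is solved piece by piece as if it were local. We therefore keep their model and their question, but do not use their formulas. To our knowledge, no comparison of the two control problems has been available for a general law of catastrophes.

We show that the Brownian factor two is a universal bound. For every Lévy business with positive mean and finite variance, and every discount rate, proportional reinsurance removes at most half of the cost of risk, up to an absolute multiple of $v/\mu$ (Theorem 4.2). No shape condition is placed on the jumps, and optimal strategies need not be barrier strategies. In the same generality, Theorem 4.3 gives an approximate formula for the cost and a strategy achieving it. These results are most informative for small discount rates or, equivalently, large portfolios, where the cost is much larger than $v/\mu$. The limits in that regime are computed in Section 5 for the usual light and heavy tails.

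The proofs compare the value with explicit sub- and supersolutions, a method also used in [5]. Ours are averages over the maximal aggregate loss, a device familiar from optimal stopping [6].

Section 2 sets up the model. Section 3 constructs solutions of the HJB inequalities. Section 4 contains the verification theorem and the main results. Section 5 treats examples, and Section 6 concludes.

## 2. Mathematical model with proportional reinsurance under catastrophe risk

Let $X$ be a Lévy process with Gaussian coefficient $\sigma\ge0$ and Lévy measure $\nu$. We assume throughout that
$$\mu=EX_1>0,\qquad 0<v=\sigma^2+\int z^2\,\nu(dz)<\infty .$$
For $y>0$ put $F(y)=\nu((-\infty,-y])$ and $G(y)=\nu([y,\infty))$. Thus $F(y)$ is the frequency of catastrophes of size at least $y$, and $F(y)\le v/y^2$.

A strategy consists of a predictable retention $a_t\in[0,1]$ and an adapted, nondecreasing, right-continuous dividend process $L$ with $L_{0-}=0$. The surplus and the bankruptcy time are
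$$R_t=x+\int_0^t a_u\,dX_u-L_t,\qquad \tau=\inf\{t\ge0:R_t\le0\}.$$
Dividends cannot exceed the available capital: $\Delta L_t\le(R_{t-}+a_t\Delta X_t)^+$, with $R_{0-}=x>0$. For a discount rate $c>0$, the optimal return function is
$$V(x)=\sup E\int_{[0,\tau]}e^{-ct}\,dL_t .$$
We write $V^0$ for the same supremum with $a\equiv1$. This is the model of [15], with the adjusted risk rate $k$ absorbed into $\nu$ and the constant transaction factor set to one. We use the abbreviations
$$K=\mu/c,\qquad s=v/\mu .$$

A riskless company earning $\mu$ per unit time is worth $x+K$. The functions $V(x)-x$ and $V^0(x)-x$ are nonnegative and nondecreasing. We define the **costs of risk**
$$D=K-\sup_{x>0}\{V(x)-x\},\qquad D^0=K-\sup_{x>0}\{V^0(x)-x\}.$$
Then $D\le D^0\le K$. The difference $D^0-D$ is the capital that a well-capitalized company would give up for the right to reinsure.

The results are expressed through the maximal aggregate loss $M=-\inf_{t\ge0}X_t$ and the quantity
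$$\Gamma_a(x)=(1-a)\mu+K\,F(x/a),\qquad x>0,\ 0<a\le1 .$$
This is the rate at which profit is ceded, plus the rate at which the value $K$ is lost through catastrophes. Capital is rebuilt at mean speed $a\mu$. For $N\ge1$ we therefore define a capped cost per unit of capital rebuilt:
$$\lambda_N(x)=\min\Big\{N,\ \inf_{0<a\le1}\frac{\Gamma_a(x)}{a\mu}\Big\}\quad(x>0),\qquad \lambda_N(x)=N\quad(x\le0).$$
This function is nonincreasing, and $\lambda_N(x)\le F(x)/c$ for $x>0$. Finally, put
$$\ell_N(b)=K\,E\lambda_N(b-M),\qquad Q_N=\inf_{b\ge0}\{b+\ell_N(b)\}.$$
We omit the index $N$ when it is fixed.

## 3. Solutions of the HJB inequalities

Let
$$\mathcal A_af(x)=a\mu f'(x)+\tfrac12a^2\sigma^2f''(x)+\int[f(x+az)-f(x)-azf'(x)]\,\nu(dz).$$

A **supersolution of level $d$** is a function $U\in C^2(\mathbb R)$ with bounded $U'$ and $U''$ such that $U'\ge1$, $U(0)\ge0$, $U(x)\le x+K-d$ for $x>0$, and
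$$\mathcal A_aU(x)-cU(x)-\int_{\{az\le-x\}}U(x+az)\,\nu(dz)\le0,\qquad x>0,\ 0<a\le1. \tag{3.1}$$

For $f$ defined on $(0,\infty)$, let $f^+=\max(f,0)$ there and $f^+=0$ on $(-\infty,0]$. Let $\mathcal A_a^+f(x)\in(-\infty,\infty]$ be $\mathcal A_af(x)$ with $f(x+az)$ replaced by $f^+(x+az)$. A **subsolution of level $d$ with barrier $B$** is a strictly increasing $f\in C^2(0,\infty)$ such that:

- $f(0+)<0$ and $f(B)=B+K-d>0$;
- on $[B,\infty)$, $f'\le1$ and $f''$ is bounded;
- for every $x\in(0,B]$ with $f(x)\ge0$, there is $a\in(0,1]$ with
$$\mathcal A_a^+f(x)>cf(x). \tag{3.2}$$

If only $a=1$ is considered, we speak of super- and subsolutions *without reinsurance*.

By Fubini's theorem, $\mathcal A_af=a\mu\,\mathcal T_af'$, where
$$\mathcal T_aw(x)=w(x)+\frac{a\sigma^2}{2\mu}w'(x)+\frac1\mu\int_0^\infty[w(x)-w(x-ay)]F(y)\,dy+\frac1\mu\int_0^\infty[w(x+ay)-w(x)]G(y)\,dy .$$
For $w\in C^1$ with bounded derivative, three facts can be read off from this formula.

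- **(T1)** $|\mathcal T_aw-\mathcal T_{a'}w|\le\frac s2|a-a'|\,\|w'\|_\infty$, and $\mathcal T_0w=w$.
- **(T2)** If $w$ is nonincreasing, then $\mathcal T_aw\ge\mathcal T_1w$.
- **(T3)** If $w\ge0$, and $\zeta\ge0$ is smooth, nonincreasing and constant on two half-lines, then $\mathcal T_a(\zeta w)\le\zeta\,\mathcal T_aw$.

The first lemma collects classical facts. Part (ii) contains Kingman's bound [12], and (3.3) is a form of Vigon's identity [17].

**Lemma 3.1.** *There are a random variable $O\ge0$ and a subordinator $H$, with Lévy measure $\Upsilon$, such that the following hold. The loss $M$ has the law of $H_{\mathbf e}$, where $\mathbf e$ is an independent standard exponential time. Moreover:*

*(i) $\mathcal T_1[Ef(\cdot-M)](x)=Ef(x+O)$ for every $f\in C^1$ with $f$ and $f'$ bounded.*

*(ii) $EM+EO\le s/2$.*

*(iii) For every Borel $\varphi\ge0$ vanishing on $(-\infty,0]$,*
$$E\int\varphi(z-O)\,\Upsilon(dz)=\frac1\mu\int_0^\infty\varphi(y)F(y)\,dy. \tag{3.3}$$

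*Proof.* Write $Ee^{i\xi X_1}=e^{\Psi(\xi)}$. The Wiener–Hopf factorization [4, Ch. VI; 14, Ch. 6] states that
$$-\Psi(\xi)=\Phi_+(-i\xi)\,(1+\Phi_-(i\xi)),\qquad Ee^{-\theta M}=\frac1{1+\Phi_-(\theta)}.$$
Here $\Phi_\pm$ are Laplace exponents of subordinators, and the one belonging to $\Phi_+$ has mean $\mu$. Let $H$ have exponent $\Phi_-$ and drift $h$. The function $\Phi_+(\theta)/(\mu\theta)$ is the Laplace transform of a random variable $O\ge0$, the stationary overshoot.

The operator $\mathcal T_1$ multiplies $e^{i\xi x}$ by
$$\frac{\Psi(\xi)}{i\xi\mu}=Ee^{i\xi O}\,(1+\Phi_-(i\xi)).$$
Fourier inversion gives (i) for $f\in C_c^\infty$, and bounded approximation gives it in general.

For (ii), let $f$ be odd and bounded with $0\le f'\le1$. By (i) and (T1), $Ef(O)+Ef(M)\le s/2$. Now let $f$ increase to the identity on $[0,\infty)$.

For $f\in C_c^\infty$, the same multiplier gives
$$\mathcal T_1f(0)=E\Big[f(O)+hf'(O)+\int(f(O)-f(O-z))\,\Upsilon(dz)\Big].$$
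Taking $f(x)=\varphi(-x)$ with $\varphi\in C_c^\infty(0,\infty)$ proves (3.3) for such $\varphi$, hence in general. ∎

The next inequality says that frequent catastrophes cannot be reinsured cheaply.

**Lemma 3.2.** *For $x\ge0$ and $\delta>0$,*
$$F(x+\delta)\le c\lambda(x)+v\lambda(x)^2/\delta^2 .$$

*Proof.* If $\lambda(x)\ge\delta/(x+\delta)$, use $F(x+\delta)\le v/(x+\delta)^2$. Otherwise $x>0$ and $\lambda(x)<\min(1,\delta/x)$, so $\lambda(x)$ is the infimum over $a$ of
$$\frac1a-1+\frac{F(x/a)}{ac}.$$
Along a minimizing sequence, eventually $1/a-1<\delta/x$, so that $F(x+\delta)\le F(x/a)$. Hence $F(x+\delta)\le c\lambda(x)$. ∎

Below, $\chi$ denotes a smooth probability density supported in $[0,\delta]$, with $\chi\le2/\delta$.

**Theorem 3.3.** *Let $N\ge1$, $0<\varepsilon<1$ and*
$$\Lambda=\inf_{b\ge0}\{b+(1-\varepsilon)\ell(b)\}.$$
*There is a supersolution of level at least $\Lambda-Cs$, where $C$ depends only on $N$ and $\varepsilon$.*

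*Proof.* Put $\delta=4Ns/\varepsilon$ and $\eta=\varepsilon/(6N+6)$.

*Step 1: degenerate cases.* The function $x+K+s/4$ is a supersolution of level $-s/4$. Indeed, the left side of (3.1) is at most
$$-\frac{cs}4+\int(|z|-K)^+\nu(dz)\le-\frac{cs}4+\frac v{4K}=0 .$$
So the theorem holds whenever $\Lambda$ is at most a constant times $s$. For $b=\eta K/2$, Markov's inequality gives
$$\ell(b)\le \frac Kc F(b/2)+KN\,P(M>b/2)\le\frac{16s}{\eta^2}+\frac{2Ns}\eta .$$
If $\Lambda>\eta K$, then $\Lambda\le\Lambda/2+\ell(b)$, which is such a case. We may therefore assume that $\delta<\Lambda\le\eta K$.

*Step 2: construction.* Let $d_1=\Lambda-\delta$ and
$$\tilde\lambda(x)=\int\lambda(x+t)\chi(t)\,dt,\qquad \phi(x)=\int(x+t)^+\chi(t)\,dt,$$
$$\tilde w(x)=(1-\varepsilon)E\tilde\lambda(x-M)+\frac{\phi(x)-d_1}K .$$
We have
$$\lambda(x+\delta)\le\tilde\lambda(x)\le\lambda(x),\quad |\tilde\lambda'|\le2N/\delta,\quad x^+\le\phi(x)\le x^++\delta,\quad 0\le\phi'\le1 .$$
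By the definition of $\Lambda$,
$$K\tilde w(x)\ge(1-\varepsilon)\ell(x^++\delta)+x^++\delta-\Lambda\ge0 .$$
Choose a smooth nonincreasing $\zeta$ that equals 1 on $(-\infty,d_1]$ and 0 on $[\Lambda,\infty)$. Define
$$w=\zeta\tilde w,\qquad g(x)=\int_x^\infty w,\qquad U(x)=x+K-d-g(x),$$
where $d=d_1-3\delta-(N+2)^2s/\varepsilon$. Then $1\le U'\le N+2$ and $U(x)\le x+K-d$.

*Step 3: the generator.* Fix $x>0$ and $a\in(0,1]$, and write $\Gamma=\Gamma_a(x)$. By (T1) and Lemma 3.1(i),
$$\mathcal T_a\tilde w(x)\le(1-\varepsilon)\lambda(x)+(1-a)\frac\varepsilon4+\frac{x+2\delta-d_1}K .$$
Multiply by $a\mu$, and use $a\mu\lambda(x)\le\Gamma$, $(1-a)\mu\le\Gamma$ and $(1-a)cd_1\le\eta\Gamma$. This gives
$$a\mu\,\mathcal T_a\tilde w(x)\le\Big(1-\frac{3\varepsilon}4+\eta\Big)\Gamma+c(x+2\delta-d_1). \tag{3.4}$$
The right side is nonnegative wherever $\zeta<1$. By (T3), inequality (3.4) therefore holds with $w$ in place of $\tilde w$.

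*Step 4: the discount term.* For $0\le x\le\Lambda$,
$$g(x)\le E\int_{x-M}^{\Lambda-M}\lambda+\frac{2\delta\Lambda}K\le\Lambda\lambda(x)+N\,EM+2\eta\delta\le\Lambda\lambda(x)+\delta ,$$
and $g=0$ beyond $\Lambda$. Considering $a\ge\frac12$ and $a<\frac12$ separately, we see that $\mu\lambda(x)\le2N\Gamma$. Hence
$$cg(x)\le2N\eta\,\Gamma+c\delta. \tag{3.5}$$

*Step 5: the bankruptcy term.* Step 4 gives $U(0)\ge(1-(N+2)\eta)K>0$. If $az\le-x$, then
$$U(x+az)\ge U(0)-(N+2)|z|\ge U(0)-\frac{\varepsilon K}4-\frac{(N+2)^2z^2}{\varepsilon K}.$$
Since $v/K=cs$, it follows that
$$\int_{\{az\le-x\}}U(x+az)\,\nu(dz)\ge\Big(1-\frac\varepsilon4-(N+2)\eta\Big)KF(x/a)-\frac{(N+2)^2cs}\varepsilon. \tag{3.6}$$

Finally,
$$\mathcal A_aU-cU=-(1-a)\mu+a\mu\,\mathcal T_aw-c(x-d)+cg .$$
By (3.4)–(3.6), the left side of (3.1) is at most
$$\Big(-\frac\varepsilon2+(3N+3)\eta\Big)\Gamma+c\Big(d-d_1+3\delta+\frac{(N+2)^2s}\varepsilon\Big)=0 .\qquad∎$$

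**Theorem 3.4.** *Let $0<\varepsilon\le\frac12$, $N=32/\varepsilon$, $b\ge0$ and $\Lambda=b+\ell(b)+s/\varepsilon^2$. If $(1+6\varepsilon)\Lambda<K$, there is a subsolution with barrier $b+4\varepsilon\Lambda$ and level at most $(1+6\varepsilon)\Lambda$.*

*Proof.* Put $\delta=\varepsilon\Lambda$ and $B=b+4\delta$. Since $\lambda(b)\le\ell(b)/K\le\Lambda/K$, Lemma 3.2 gives
$$F(2\Lambda)\le F(b+\Lambda)\le c(\Lambda+s)/K\le c. \tag{3.7}$$
Let
$$w(x)=(1+\varepsilon)\,E\int\lambda(x-M-3\delta-t)\chi(t)\,dt,\qquad d=B+Kw(B)+\delta .$$
Then $w$ is nonincreasing and $Kw(B)\le(1+\varepsilon)\ell(b)$. So $d\le(1+6\varepsilon)\Lambda<K$ and $w(B)<1$. Also $P(O>\delta)\le s/(2\delta)\le\varepsilon/2$. By (T2) and Lemma 3.1(i),
$$\mathcal T_aw(x)\ge(1+\varepsilon)P(O\le\delta)\,\lambda(x-2\delta)\ge\lambda(x-2\delta).$$

Define
$$f_1(x)=B+K-d-\int_x^B(1+w(y)-w(B))\,dy\quad(x\in\mathbb R),$$
$$g(x)=\int_x^\infty\frac{16\Lambda}y\Big(1-\frac y\delta\Big)_+^2dy\quad(x>0),$$
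and $f=f_1-g$. The function $f$ is strictly increasing and $C^2$, with $f(0+)=-\infty$ and $f'\le1$ on $[B,\infty)$. For $0<x\le B$ we have $cf(x)\le cf(B)=\mu-\mu w(B)-c\delta$. Therefore
$$\mathcal A_af_1(x)-cf(x)\ge a\mu\lambda(x-2\delta)-(1-a)\mu+c\delta. \tag{3.8}$$
Since $f_1(B)\le K$, we also have
$$f^+(y)\ge f_1(y)-K\qquad(y\le B). \tag{3.9}$$
It remains to check (3.2).

*Case $2\delta<x\le B$.* For jumps that land above $\delta$, use $f^+\ge f_1$. For the others, use (3.9). Then (3.8) gives
$$\mathcal A_a^+f(x)-cf(x)\ge a\mu\lambda(x-\delta)-\Gamma_a(x-\delta)+c\delta .$$
By (3.7), the choice $a=\min\{1,(x-\delta)/(2\Lambda)\}$ gives $\Gamma_a(x-\delta)/(a\mu)\le2/a<N$. So the cap is not active in $\lambda(x-\delta)$, and an almost minimizing $a$ makes the right side positive.

*Case $0<x\le2\delta$.* Take $a=x/(4\Lambda)$. Note that
$$-g'(x)\ge16\Lambda\Big(\frac1x-\frac2\delta\Big),\qquad 0\le g''(y)\le\frac{16\Lambda}{y^2}.$$
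A jump $z>-2\Lambda$ lands above $x/2$. For these jumps use $f^+\ge f_1-g$ and Taylor's formula for $g$. For $z\le-2\Lambda$ use (3.9), together with $g(x)+azg'(x)\ge0$. We obtain
$$\mathcal A_a^+f(x)\ge\mathcal A_af_1(x)-KF(2\Lambda)+4\mu-\frac{8\mu x}\delta-\frac{2v}\Lambda .$$
Here $KF(2\Lambda)\le\mu$ and $2v/\Lambda\le\mu/2$. Moreover $a\mu\lambda(x-2\delta)=a\mu N=8\mu x/\delta$. By (3.8), $\mathcal A_a^+f(x)-cf(x)\ge3\mu/2>0$. ∎

We turn to the company without reinsurance. For $y_0\ge0$ and $\delta>0$, put
$$\Theta(y_0,\delta)=y_0+\delta+\frac s2+\frac{K^2}\delta\sup_{y\ge y_0}P(y\le M\le y+\delta).$$

**Lemma 3.5.** *If $\Theta(y_0,\delta)<d<K$, there is a subsolution without reinsurance, of level $d$ and with barrier $B=y_0+\delta$.*

*Proof.* Let $w=K\,E\chi(\cdot-M)$ and $\bar w=\sup_{x\ge B}w(x)$. Choosing $\|\chi\|_\infty$ close to $1/\delta$, we can arrange that $B+K\bar w+s/2<d$. In particular $\bar w<1$. Define
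$$f(x)=B+K-d-\int_x^B(1-\bar w+w(y))\,dy .$$
This function is strictly increasing, and $f'\le1$ on $[B,\infty)$. We have $\int_0^\infty w=K$ and
$$\int_B^\infty w\le K\bar w+KP(M>K)\le K\bar w+s/2 .$$
Hence $f(0)=\bar wB-d+\int_B^\infty w<0$. By Lemma 3.1(i), $\mathcal T_1w\ge0$. So on $(0,B]$,
$$\mathcal A_1^+f-cf\ge\mu(1-\bar w)-c(B+K-d)=c(d-B-K\bar w)>0 .\qquad∎$$

The factor two comes from the next estimate. A loss of size $2b$ is split at the moment when it passes $b$, and both parts are controlled by $\ell(b)$.

**Theorem 3.6.** *Let $N=20$, $b\ge0$ and $\delta=\ell(b)/20+60s$. Then*
$$\Theta(2b+2\delta,\delta)\le2b+\tfrac32\ell(b)+661s .$$

*Proof.* Write $\ell=\ell(b)$ and $p=\ell/K=E\lambda(b-M)$. Then $P(M\ge b)\le p/N$.

By Lemma 3.1(ii), $P(O\le\delta/10)\ge11/12$. Applying (3.3) to the indicator of $[u-\delta/10,u+\delta]$ gives
$$\Upsilon([u,u+\delta])\le\frac{6\delta}{5\mu}F(u-\delta),\qquad u>\delta. \tag{3.10}$$

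Fix $I=[y,y+\delta]$ with $y\ge2b+2\delta$, and realize $M$ as $H_{\mathbf e}$. Let $T$ be the first time at which $H$ exceeds $b$. On $\{M\in I\}$ we have $T<\mathbf e$ almost surely.

If $H_T\le b+2\delta$, then $H$ must gain at least $b$ after $T$. By the strong Markov property and the lack of memory of $\mathbf e$,
$$P(M\in I,\ H_T\le b+2\delta)\le P(M\ge b)^2\le p^2/N^2 .$$

Otherwise $H$ jumps from $[0,b]$ to a point above $b+2\delta$. Let $M_1,M_2$ be independent copies of $M$, and put $x_i=b-M_i$. The compensation formula gives
$$P(M\in I,\ H_T>b+2\delta)=E\Big[\mathbf 1_{\{x_1\ge0\}}\,\Upsilon\big((I-M_1-M_2)\cap(x_1+2\delta,\infty)\big)\Big].$$
Every point of the set in this formula is at least $x_1+2\delta$ and at least $x_1+x_2+2\delta$. Hence it is at least $x_*+2\delta$, where $x_*=\max(x_1,x_2)\ge0$. The set has length at most $\delta$, and $\lambda(x_*)=\min(\lambda(x_1),\lambda(x_2))$. By (3.10) and Lemma 3.2, its $\Upsilon$-measure is at most
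$$\frac{6\delta}{5\mu}F(x_*+\delta)\le\frac{6\delta}{5\mu}\Big(c\lambda(x_1)+\frac v{\delta^2}\lambda(x_1)\lambda(x_2)\Big).$$

Taking expectations and adding the two cases,
$$\frac{K^2}\delta P(M\in I)\le\frac{\ell^2}{N^2\delta}+\frac65\Big(\ell+\frac{s\ell^2}{\delta^2}\Big)\le\frac54\ell+480s .$$
Adding $2b+3\delta+s/2$ completes the proof. ∎

## 4. The optimal control problem and the value of reinsurance

**Theorem 4.1 (verification).**

*(i) A supersolution of level $d$ implies $D\ge d$.*

*(ii) A subsolution of level $d$ with barrier $B$ implies $D\le d$. More precisely, a strategy with dividend barrier $B$ and piecewise constant retention earns at least $x+K-d$ from every $x\ge B$.*

*The same statements hold for $D^0$ and for super- and subsolutions without reinsurance.*

*Proof.* (i) Take any strategy. Inequality (3.1) also holds for $a=0$, since $U\ge0$ on $[0,\infty)$. Let $Z_t=e^{-c\tau}U(R_\tau)$ if $\tau\le t$ and bankruptcy is caused by a jump of $X$, and let $Z_t=0$ otherwise. The variable $Z_t$ is integrable because $U'$ is bounded and $v<\infty$. By the compensation formula,
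$$EZ_t=E\int_0^{t\wedge\tau}e^{-cu}\int_{\{a_uz\le-R_{u-}\}}U(R_{u-}+a_uz)\,\nu(dz)\,du .$$
If bankruptcy occurs in any other way, then $R_\tau=0$. Thus $e^{-c(t\wedge\tau)}U(R_{t\wedge\tau})-Z_t\ge0$.

Apply Itô's formula. Its local martingale part is square integrable on bounded intervals. Using $U'\ge1$ and (3.1), we get
$$0\le E\big[e^{-c(t\wedge\tau)}U(R_{t\wedge\tau})-Z_t\big]\le U(x)-E\int_{[0,t\wedge\tau]}e^{-cu}\,dL_u .$$
Letting $t\to\infty$ gives $V(x)\le U(x)\le x+K-d$.

(ii) Let $x_1>0$ be the zero of $f$. Redefine $f$ on $(-\infty,x_1/2]$ so that it is negative there and is $C^2$ on $\mathbb R$ with bounded derivatives. Then
$$\mathcal A_a^+f(x)=\mathcal A_af(x)+\int f^-(x+az)\,\nu(dz),$$
which is lower semicontinuous in $x$. By compactness, there are $r>0$ and a measurable function $a(\cdot)$ on $[x_1,B]$ with finitely many values such that (3.2) holds for the retention $a(x)$ throughout $[x-r,x+r]\cap[x_1,B]$.

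Start at $B$ and pay out any excess over $B$. Hold the retention $a(R)$ fixed until the surplus has moved by $r$, then choose it again. Stop at $T=\inf\{t:R_t\le x_1\}$. Each completed period requires an oscillation of $X$ of at least $r$, so the periods do not accumulate.

Apply Itô's formula to $f$ and the compensation formula to $f^-(R_T)$. Since $f'\le1$ on $[B,\infty)$,
$$f(B)\le E\int_{[0,t\wedge T]}e^{-cu}\,dL_u+E\big[e^{-c(t\wedge T)}f^+(R_{t\wedge T})\big].$$
The last term is at most $e^{-ct}f(B)$. So the strategy earns at least $f(B)=B+K-d$. From $x>B$, first pay $x-B$. ∎

Lemma 3.5 and the trivial bound $D^0\le K$ now give
$$D^0\le\Theta(y_0,\delta)\qquad\text{for all }y_0\ge0,\ \delta>0. \tag{4.1}$$

We come to the main result.

**Theorem 4.2 (factor two).** *There is an absolute constant $C$ such that, for every Lévy process with mean $\mu>0$ and finite variance $v>0$, and every $c>0$,*
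$$D\le D^0\le2D+C\,\frac v\mu .$$
*The factor 2 cannot be lowered, whatever the value of $C$, and the additive term cannot be omitted.*

*Proof.* By (4.1) and Theorem 3.6,
$$D^0\le2\inf_{b\ge0}\big\{b+\tfrac34\ell_{20}(b)\big\}+661s .$$
Apply Theorem 3.3 with $N=20$ and $\varepsilon=\frac14$, and then Theorem 4.1(i). They show that this infimum is at most $D+C's$, with $C'$ absolute. This proves the inequality.

For Brownian motion with drift, $D\to\infty$ and $D^0/D\to2$ as $c\to0$; see Theorem 5.1. So the factor 2 is sharp.

Finally, let $X_t=2t-\Pi_t$, where $\Pi$ is a standard Poisson process, and let $c=3$. Then $K=\frac13$. Paying out almost all the capital, and then the premium until the first claim, shows that $\sup_x\{V^0(x)-x\}\ge\frac12$. Hence $D\le D^0<0$, and so $D^0>2D$. ∎

**Theorem 4.3 (the cost with reinsurance).** *For every $N\ge64$ there is a constant $C_N$, depending only on $N$, such that under the assumptions of Theorem 4.2,*
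$$|D-Q_N|\le\frac{192}N\,Q_N+C_N\frac v\mu .$$

*Proof.* Put $\varepsilon=32/N$. Theorems 3.3 and 4.1 give $D\ge(1-\varepsilon)Q_N-Cs$. For every $b\ge0$, Theorems 3.4 and 4.1 give
$$D\le(1+6\varepsilon)\big(b+\ell_N(b)+s/\varepsilon^2\big).$$
If the right side is at least $K$, this holds trivially. Now minimize over $b$. ∎

The proof also supplies a strategy whenever the upper bound is below $K$. Choose $b$ to almost minimize $b+\ell_N(b)$, and take $\delta$ and $\Lambda$ from Theorem 3.4. The dividend barrier is $b+4\delta$. At surplus $x>2\delta$, the retention almost minimizes
$$\frac{c+F((x-\delta)/a)}a .$$
Below $2\delta$, it equals $x/(4\Lambda)$. The retention is updated as in Theorem 4.1.

**Remark 4.4.** Suppose that the reinsurer adds a nonnegative charge per unit time, which vanishes when $a=1$. The resulting value lies between $V^0$ and $V$, because a company reinsuring at original terms could pay that charge out as dividends. So the inequality of Theorem 4.2 holds for every such price of proportional reinsurance.

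## 5. Examples

We now fix $X$, assume that it is not a subordinator, and let $c\to0$. Dividing $c$ by $n$ has the same effect as replacing $X$ by a sum of $n$ independent copies, so this is also the large-portfolio limit.

The strong Markov property gives
$$P(M>x+y)\ge P(M>x)P(M>y). \tag{5.1}$$
Hence $M$ is unbounded, $Q_N\to\infty$, and the terms of order $s$ are negligible. In particular,
$$\limsup_{c\to0}\frac{D^0-D}{D^0}\le\frac12$$
for every such process. To find the asymptotics of $D$, it suffices by Theorem 4.3 to find those of $Q_N$ for each fixed $N$.

Let $\rho=\sup\{r\ge0:Ee^{-rX_1}\le1\}$ be the adjustment coefficient.

**Theorem 5.1 (light tails).** *Suppose that $-y^{-1}\log F(y)\to\kappa\in(0,\infty]$, where $\kappa=\infty$ includes the case that $F$ eventually vanishes. Then $0<\rho\le\kappa$, $\rho<\infty$, and*
$$D\sim\Big(\frac1\rho+\frac1\kappa\Big)\log\frac1c,\qquad D^0\sim\frac2\rho\log\frac1c .$$
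*The share of the cost saved by reinsurance tends to $\frac12(1-\rho/\kappa)$.*

*Proof.* Write $l=\log(1/c)$. The bounds $0<\rho\le\kappa$ follow from $\mu>0$ and the usual criterion for exponential moments.

By (5.1) and Fekete's lemma, $-y^{-1}\log P(M>y)$ has a finite limit $\rho'$. Lundberg's inequality $P(M\ge y)\le e^{-\rho y}$ gives $\rho'\ge\rho$. For $r<\rho'$ we have $(Ee^{-rX_1})^t\le Ee^{rM}<\infty$ for all $t$, so $r\le\rho$. Thus $\rho'=\rho$.

*Upper bound for $Q_N$.* Take $0<r<\rho$ and $r<\kappa'<\kappa$. For small $c$, the bound $\lambda\le F/c$ gives $\lambda(x)\le Ne^{-r(x-l/\kappa')}$ for all $x$. Hence
$$\ell(l/\kappa'+l/r)\le N\mu\,Ee^{rM}=O(1).$$

*Lower bound for $Q_N$.* Fix $\varepsilon\in(0,1)$ and put $x_c=(1-\varepsilon)^2l/\kappa$. For small $c$ we have $\lambda\ge\varepsilon$ on $(-\infty,x_c]$. Indeed, for $0<x\le x_c$, either $a\le1-\varepsilon$ or $F(x/a)\ge c$. So for $b\le x_c+(1-\varepsilon)l/\rho$,
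$$\ell(b)\ge\varepsilon K\,P\big(M\ge(1-\varepsilon)l/\rho\big)=c^{-\varepsilon+o(1)},$$
which is much larger than $l$. The two bounds prove the formula for $D$.

*Upper bound for $D^0$.* Use (4.1) with $y_0=2l/\rho$ and $\delta=1$, together with Lundberg's inequality.

*Lower bound for $D^0$.* Fix $r>\rho$. By monotone convergence, there is $A>0$ such that
$$2\omega:=-\mu r+\tfrac12\sigma^2r^2+\int\big(e^{-r\max(z,-A)}-1+rz\big)\,\nu(dz)>0 .$$
Let $g\le K/2$ be nonincreasing and $C^2$ with bounded derivatives, and equal to $\frac K4e^{-r(x+A)}$ on $[-A,\infty)$. Then $\mathcal A_1g\ge2\omega g$ on $(0,\infty)$. Put
$$d=(2-\varepsilon)l/r-s,\qquad U(x)=x+K-d-g(x).$$
For small $c$ we have $c\le\omega$ and $U(y)\ge K/4-|y|$ for $y\le0$. So the left side of (3.1) with $a=1$ is at most
$$-\omega g(x)+c(d+s-x).$$
This is nonpositive for all $x>0$, because $g(d+s)$ is of order $c^{1-\varepsilon}$. By Theorem 4.1, $D^0\ge d$. Let $r\downarrow\rho$ and $\varepsilon\downarrow0$. ∎

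The order $\frac2\rho\log\frac1c$ without reinsurance is already visible in the classical formulas for Brownian motion and for exponential claims. Reinsurance replaces one of its two halves by $\kappa^{-1}\log\frac1c$. To first order, this is the size of a catastrophe that occurs with frequency $c$.

**Theorem 5.2 (heavy tails).** *Suppose that $\min\{1,\int_y^\infty F\}$ is the tail of a subexponential distribution, and that $\int_y^\infty F=O(yF(y))$. Then*
$$D\sim D^0\sim q(c):=\inf_{b>0}\Big\{b+\frac{\mu F(b)}{c^2}\Big\}.$$

*Proof.* Write $q=q(c)$. Since $0<F(b)\le v/b^2$, we have $q\to\infty$ and $q=O(c^{-2/3})$.

Suppose that $b+\ell(b)\le q$. Lemma 3.2 with $\delta=\varepsilon q$, together with $\lambda(b)\le\ell(b)/K$, gives
$$\mu F(b+\varepsilon q)/c^2\le\ell(b)+s/\varepsilon^2 .$$
Hence $Q_N\ge(1-\varepsilon)q-s/\varepsilon^2$, and so $\liminf D/q\ge1$.

For the upper bound, (3.3) gives, for every $t>0$,
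$$P(O\le t)\,\Upsilon((y+t,\infty))\le\frac1\mu\int_y^\infty F\le\Upsilon((y,\infty)).$$
Subexponential tails are long-tailed, so $\Upsilon((y,\infty))\sim\mu^{-1}\int_y^\infty F$. When $\Upsilon$ has a subexponential tail, $P(M>y)\sim\Upsilon((y,\infty))$; see [13, Theorem 4.1].

Choose $b$ within 1 of attaining the infimum $q$; then $b\to\infty$. Put $\delta=\varepsilon b$. Uniformly in $y\ge b$,
$$P(y\le M\le y+\delta)=\frac1\mu\int_y^{y+\delta}F+o\Big(\int_b^\infty F\Big)\le(1+o(1))\frac{\delta F(b)}\mu .$$
By (4.1), $D^0\le(1+\varepsilon+o(1))q$. ∎

**Example 5.3.** Let catastrophes be exponential losses with mean $k$, arriving at rate 1. Then $\kappa=1/k$, and $\rho\in(0,1/k)$ solves
$$\mu=\frac{\sigma^2\rho}2+\frac{k^2\rho}{1-k\rho}.$$
So $D\sim(1/\rho+k)\log(1/c)$. The coefficient increases with $k$ and $\sigma$, and decreases with $\mu$. For the parameters $\mu=2$, $\sigma^2=5$, $k=0.5$ used in [15], we get $\rho\approx0.694$ and a limiting saving of about 33%.

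For $\sigma=0$, the limiting saving is $1/(2(1+\vartheta))$, where $\vartheta=\mu/k$ is the safety loading. Thus every share between 0 and $\frac12$ occurs.

**Example 5.4.** In the numerical examples of [15], $\sigma>0$ and the exponential jumps point upward. Then $F=0$, the limiting saving is exactly $\frac12$, and $D\sim\rho^{-1}\log(1/c)$, where
$$\mu=\frac{\sigma^2\rho}2+\frac{k^2\rho}{1+k\rho}.$$
Raising $k$ or $\sigma$ therefore lowers the return of a well-capitalized company once $c$ is small enough. This is opposite to the trend reported there.

**Example 5.5.** Theorem 5.2 covers lognormal catastrophes, Weibull catastrophes with shape below 1, and tails $F(y)\sim Ay^{-\alpha}$ with $\alpha>2$. In the last case,
$$D\sim D^0\sim\Big(1+\frac1\alpha\Big)\Big(\frac{\alpha A\mu}{c^2}\Big)^{1/(\alpha+1)}.$$

This case also shows that the factor two is special to proportional treaties. Buy a fixed excess-of-loss treaty with retention $m=c^{-1/\alpha}$ and any loading $\vartheta$. It lowers the mean to $\mu_m=\mu-\vartheta\int_m^\infty F$, which costs $(\mu-\mu_m)/c=O(m)$. The retained process $X^m$ satisfies
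$$\log Ee^{-rX^m_1}\le-\mu_mr+\tfrac12vr^2e^{rm}.$$
For small $c$, its adjustment coefficient is therefore at least $(\log m)/(2m)$. By (4.1) and Lundberg's inequality, its cost of risk is $O(m)$. The total cost is $O(c^{-1/\alpha})=o(D^0)$.

## 6. Conclusion

For every Lévy business with positive mean and finite variance, dynamic proportional reinsurance removes at most half of the cost of risk, up to an absolute multiple of $v/\mu$. The remaining cost is approximated by $Q_N$, which depends only on the mean profit, the discount rate, the catastrophe tail and the maximal aggregate loss.

For small discount rates and non-monotone paths, the full half is saved when catastrophes are absent or bounded. Less is saved under exponential tails, and the share tends to zero under the usual heavy tails.

The constants in the additive terms are large and have not been optimized. We have not identified the exactly optimal strategy, and catastrophes of infinite variance are not covered.
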